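\documentclass[letterpaper]{article}
\usepackage{times,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vecb}{\mathbf{b}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Equilibria of Spatial Plurality Voting:\\ How Many Candidates Can Tie?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Plurality elections with lazy or truth-biased voters, strict preferences and
randomized tie-breaking. Pure Nash equilibria of such elections may involve ties among
arbitrarily many candidates, and detecting these equilibria is NP-hard~\cite{DE,EMOS}. We ask
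how much of this difficulty disappears when voters and candidates are points in $\R^d$ and a
voter's loss is a fixed power of her $\ell_p$ distance to the winner. The answer is a
dichotomy. If $p$ is an even integer, the maximum number of candidates who receive votes and
tie in equilibrium is $\Theta(d)$; for squared Euclidean distance it is exactly $d+1$. For
every other real $p\ge1$ it is at least exponential in $d$; for city-block distance it lies
between $2^{\lfloor(d-1)/2\rfloor}$ and $2^{O(d^2)}$. The complexity of deciding whether lazy
voters have an equilibrium reflects this gap. With $m$ candidates and squared Euclidean
distance, time $m^{d+1}$ times a polynomial suffices, and an exponent linear in $d$ is
necessary under the Exponential Time Hypothesis. With city-block distance, the problem is
NP-complete already in dimension $O(\log m)$.
\end{abstract}

\section{Introduction}

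Under Plurality, every voter names at most one candidate, and a candidate named most often
wins. If voters care about nothing but the winner, the resulting game has many implausible
pure Nash equilibria (PNE). A standard remedy is to let a voter who cannot influence the result
lean slightly towards staying at home (a {\em lazy} voter) or towards naming her favorite
(a {\em truth-biased} voter).

Elkind, Markakis, Obraztsova and Skowron~\cite{EMOS}, building on work of Desmedt and
Elkind~\cite{DE}, analyze both types of voters under two randomized tie-breaking rules. In all
four games, equilibria with several winners are governed by one condition: the tied candidates
split the electorate evenly, and every voter likes the lottery among them at least as much as
her second choice among them. With $n$ voters and $m$ candidates, such a tie can include
$\min(n/2,m)$ candidates, and it is NP-hard to decide whether one exists.

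These results allow arbitrary utility functions. Political preferences, however, are usually
modeled spatially: voters and candidates take positions on $d$ issues, and utility falls with
distance. In that model a large tie looks hard to sustain, since each voter must be at almost
the same distance from all tied candidates but one. Sets of pairwise equidistant points in
$\ell_p^d$ have size polynomial in $d$ for every finite $p\ge 1$~\cite{AP}. One may therefore hope
that the bound $\min(n/2,m)$ can be replaced by a polynomial in $d$, which would make
equilibria much easier to find when there are few issues.

The goal of this paper is to determine when this improvement is possible. We show that it is
possible exactly when $p$ is an even integer, and that the bound is then linear. For every
other real $p\ge1$ we construct equilibria with $2^{\Omega(d)}$ tied candidates. This includes
values of $p$ arbitrarily close to $2$, as well as the city-block distance ($p=1$), for which
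we give an explicit example and an upper bound of $2^{O(d^2)}$. We then prove computational
lower bounds for squared Euclidean and city-block distances. Assuming the Exponential Time
Hypothesis, the exponent in the running time has to grow linearly with $d$ in the former case,
and exponentially in the latter.

\smallskip

\noindent{\bf Related Work\quad}
The closest papers are~\cite{DE,EMOS}. Desmedt and Elkind give efficient algorithms for few
voters or few candidates; neither paper considers the dimension. The comparison between a
lottery and a voter's second choice also appears in the entry models of Feddersen, Sened and
Wright~\cite{FSW} and Besley and Coate~\cite{BC}, who use it to limit the number of winning
positions on a line. Feddersen~\cite{Fed} derives two-party outcomes in a multidimensional
model of costly voting where one can vote for any position. Taagepera and Grofman~\cite{TG}
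propose, on empirical grounds, that the effective number of parties is the number of issues
plus one. We are not aware of earlier bounds on equilibrium ties as a function of the dimension
and the norm.

Even exponents are known to be exceptional in $\ell_p$ geometry, for instance in the
equimeasurability theorem of Plotkin and Rudin (see~\cite{Rud}). The nearest relatives of our
examples are the isolating parallelepipeds used in lattice complexity~\cite{BGS,ABGS}, where
one target point is equidistant from all vertices but one. We need a separate target for
every point, in dimension logarithmic in the number of points. Our upper bound for even $p$
combines Galvin's dimension count for equilateral sets (see~\cite{Swa}) with Lov\'asz's
partitioning argument~\cite{Lov}; see~\cite{BHKW} for similar partitions of non-negative
matrices.

\section{Preliminaries}

We write $[t]=\{1,\dots,t\}$, and $\ind{\cdot}$ for the indicator of a statement. There is a set
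of voters $N=[n]$ and a set $C$ of $m\ge2$ candidates. Voter $i$ has a utility function
$u_i:C\to\R$ with $|u_i(c)-u_i(c')|\ge1$ for $c\ne c'$; in particular, preferences are strict.
A {\em ballot vector} $\vecb$ assigns to each voter a candidate or an abstention, and is
{\em trivial} if everybody abstains. The {\em winning set} $W(\vecb)$ consists of the candidates
with the most votes. The rule $R^C$ elects a uniformly random member of $W(\vecb)$. The rule
$R^V$ draws a uniformly random voter, and elects the candidate on her ballot if he is in
$W(\vecb)$, and her favorite member of $W(\vecb)$ otherwise.

Payoffs are expected utilities plus a possible bonus $\varepsilon$, where
$0<\varepsilon<\min\{1/m,1/n\}$. In the lazy setting $\calL$ the bonus is paid for abstaining.
In the truth-biased setting $\calT$ it is paid for naming one's top choice, and abstaining has
payoff $-\infty$. A PNE is a ballot vector at which no voter can raise her payoff on her own.
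Throughout, $\calS\in\{\calL,\calT\}$ and $R\in\{R^C,R^V\}$.

\begin{definition}
Let $X\subseteq C$ with $|X|=k\ge2$. Voter $i$ {\em accepts} $X$ if the average of $u_i$ over
$X$ is at least the second largest value of $u_i$ on $X$. We call $X$ a {\em tie set} if all
voters accept it and each of its members is the favorite in $X$ of exactly $n/k$ voters.
\end{definition}

The following characterization is stated in~\cite{EMOS} for integer utilities. Its proof only
needs distinct utilities to differ by at least $1$.

\begin{proposition}[Elkind et al., Theorems 2 and 4]\label{prop:char}
For each $\calS$ and $R$:
\begin{itemize}
\item[(1)] A set $X$ with $|X|\ge2$ is the winning set of a non-trivial PNE if and only if $X$
is a tie set and either $|X|<n$ or $X$ is the set of the voters' top choices.
\item[(2)] For $\calS=\calL$, there is a PNE that is trivial or has a singleton winning set if and
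only if all voters have the same top choice. The trivial ballot vector is a PNE exactly when all
voters have the same top choice, $\calS=\calL$ and $R=R^V$.
\end{itemize}
\end{proposition}

Fix real numbers $p\ge1$ and $\alpha>0$. In a {\em $(p,\alpha)$-election of dimension $d$}, each
candidate $c$ has a position $x_c\in\R^d$, each voter $i$ has a position $v_i\in\R^d$, and
$$
u_i(c)=A-B\,\|x_c-v_i\|_p^{\alpha}
$$
for some constants $A$ and $B>0$. We call $(2,2)$-elections {\em quadratic} and
$(1,1)$-elections {\em city-block}. Let $\tau_{p,\alpha}(d)$ be the supremum of $|W(\vecb)|$
over all non-trivial PNE $\vecb$ of all $(p,\alpha)$-elections of dimension $d$.

This number has a geometric description. Given $x_1,\dots,x_k,v_1,\dots,v_k\in\R^d$ with
$k\ge2$, set
$$
f_{ij}=\|x_j-v_i\|_p^\alpha,\qquad r_i=\min_{j\ne i}f_{ij},\qquad g_i=r_i-f_{ii}.
$$
These points form a {\em tie configuration} of size $k$ if, for each $i$, the numbers
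$f_{i1},\dots,f_{ik}$ are distinct and their average is at most $r_i$. The latter condition
can be written as
\begin{equation}\label{eq:tie}
\sum_{j\ne i}(f_{ij}-r_i)\le g_i .
\end{equation}
Note that $0<g_i\le r_i$ in every tie configuration.

\begin{lemma}\label{lem:conf}
For each $\calS$ and $R$, the number $\tau_{p,\alpha}(d)$ is the supremum of the sizes of tie
configurations in $\R^d$. It is non-increasing in $\alpha$. If $k$ pairs of points in $\R^d$
satisfy~\eqref{eq:tie} strictly for all $i$, then $\tau_{p,\alpha}(d)\ge k$, even if some
distances coincide.
\end{lemma}
\begin{proof}
A tie set, together with one supporter of each of its members, is a tie configuration.
Conversely, given a configuration, put a candidate at each $x_j$ and two voters at each $v_i$,
and take $B$ large. Then $C$ is a tie set of size $n/2$, and Proposition~\ref{prop:char} applies.
By the power mean inequality, a configuration for $\alpha$ is also one for every smaller
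exponent. Finally, each equation $f_{ij}=f_{il}$ with $j\ne l$ defines a closed set with empty
interior, since moving $x_j$ away from $v_i$ violates it. Hence an arbitrarily small
perturbation removes all such coincidences while preserving the strict inequalities.
\end{proof}

As in~\cite{EMOS}, $(\calS,R)$-{\sc ExistNE} asks whether there is a PNE, and
$(\calS,R)$-{\sc TieNE} asks whether there is a PNE whose winning set has size at least $2$ and
contains a given target candidate. We refer to
$$
(\calL,R)\text{-{\sc ExistNE}},\qquad(\calL,R)\text{-{\sc TieNE}},\qquad
(\calT,R)\text{-{\sc TieNE}}
$$
as the {\em tie problems}. All of them are in NP. For quadratic and city-block elections, the
input $I$ lists integer positions in binary; we take $B=1$ and a large integer $A$, so that
utilities are positive integers.

The Exponential Time Hypothesis (ETH) has the following standard consequences, obtained from
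the sparsification lemma~\cite{IPZ} and the textbook reductions. For some $\delta>0$, neither
{\sc 3-Coloring} on $\nu$ vertices nor {\sc Subset Sum} on $\nu$ items of $O(\nu)$ bits can be
solved in time $O(2^{\delta\nu})$.

The longer proofs are given in the appendix.

\section{Even Exponents}\label{sec:even}

We begin with the norms for which a small dimension does force small ties.

\smallskip

\noindent{\bf Size of Ties\quad}
If $p$ is even, the matrix of $p$-th powers of distances has rank $O(d)$.
Condition~\eqref{eq:tie} need not make this matrix diagonally dominant, even after a constant
is subtracted from each row. However, we can recover a weighted form of dominance by splitting
the candidates into a bounded number of groups.

\begin{theorem}\label{thm:even}
Let $p$ be a positive even integer and let $\alpha>0$. Then
$$
d\le\tau_{p,\alpha}(d)\le\bigl(\lceil2^{p/\alpha}\rceil-1\bigr)\bigl((p-1)d+1\bigr).
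$$
\end{theorem}

In the Euclidean case the upper bound is exact, or nearly so, for a wide range of $\alpha$.

\begin{corollary}\label{cor:euclid}
Let $\alpha_0=2/\log_2 3\approx1.262$. For every $d\ge1$:
\begin{itemize}
\item[(1)] if $\alpha\ge2$, then $\tau_{2,\alpha}(d)=d+1$;
\item[(2)] if $\alpha_0\le\alpha<2$, then $2d\le\tau_{2,\alpha}(d)\le2d+2$;
\item[(3)] if $1\le\alpha<\alpha_0$, then $2d\le\tau_{2,\alpha}(d)\le3d+3$.
\end{itemize}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:even} gives the upper bounds. For the lower bounds, apply
Lemma~\ref{lem:conf} with $v_i=x_i$. The vertices of a regular simplex give $d+1$, which also
settles $d=1$. For $d\ge2$ and the points $\pm e_1,\dots,\pm e_d$, condition~\eqref{eq:tie} reads
$2^\alpha-2^{\alpha/2}\le2^{\alpha/2}$, which holds strictly if $\alpha<2$.
\end{proof}

\noindent{\bf Complexity\quad}
By Proposition~\ref{prop:char}, the tie problems can be solved by testing for a unanimous top
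choice and examining all sets of at most $\tau_{p,\alpha}(d)$ candidates. For quadratic
elections, the exponent of this algorithm is optimal up to a constant factor under ETH.

\begin{theorem}\label{thm:quad}
For quadratic elections, each tie problem can be solved in time $m^{d+1}|I|^{O(1)}$. Unless
ETH fails, none of them can be solved in time $f(d)\,|I|^{o(d)}$ for any function $f$, even
if $n=d^2$.
\end{theorem}

\section{All Other Exponents}\label{sec:odd}

Our main result is that no polynomial, or even subexponential, version of
Theorem~\ref{thm:even} holds for any other $p$.

\begin{theorem}\label{thm:main}
Let $p\ge1$ be a real number that is not an even integer, and let $\alpha>0$. Then
$$
\tau_{p,\alpha}(d)\ge2^{\lfloor d/(3\lfloor p\rfloor+12)\rfloor}.
$$
\end{theorem}

The proof doubles the number of candidates at the price of a constant number of coordinates.
We take two copies of a configuration and move them far apart along the all-ones direction.
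We maintain the invariant that the weighted coordinate differences between a voter and a
candidate have the same first $\lfloor p\rfloor$ moments for all pairs. By Taylor's formula,
all candidates of one copy are then almost equally far from all voters of the other. A few new
coordinates equalize the distances within and between the copies, and restore the invariant.
The assumption on $p$ is needed only to start the induction.

\smallskip

\noindent{\bf Size of Ties in City-block Elections\quad}
For $p=1$ there is a more economical construction, which is exact and has small integer
coordinates.

\begin{lemma}\label{lem:gadget}
For each $h\ge1$ one can construct, in time $2^{O(h)}$, points $v_s,x_s\in\mathbb Z^{2h+1}$
indexed by $s\in\{0,1\}^h$ such that
$$
\|v_s-x_{s'}\|_1=2\cdot4^h-2\cdot\ind{s=s'}\qquad\text{for all }s,s'.
$$
\end{lemma}
\begin{proof}
Let $b_l(s)$ be the integer with binary digits $s_1\dots s_l$, let $b_0(s)=0$, and write
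$\Delta_l=b_l(s)-b_l(s')$. We let the coordinates of $v_s-x_{s'}$ be $4\Delta_h$ and, for each
$l\in[h]$, the two numbers
\begin{equation}\label{eq:coord}
4^{h-l}\bigl(4\Delta_{l-1}-2(s_l-s'_l)\pm3(s_l+s'_l-1)\bigr).
\end{equation}
Each coordinate is an integer function of $s$ minus an integer function of $s'$, so such points
exist. Let $4^{h-l}P_l$ be the sum of the absolute values of the two numbers
in~\eqref{eq:coord}. Let $j$ be the first position where $s$ and $s'$ differ, with $j=\infty$ if
$s=s'$.

If $l<j$, then $\Delta_{l-1}=\Delta_l=0$ and $P_l=6$. If $l=j$, then $\Delta_{l-1}=0$,
$|\Delta_l|=1$ and $P_l=4$. If $l>j$, then both numbers in~\eqref{eq:coord}, as well as
$\Delta_l=2\Delta_{l-1}+s_l-s'_l$, have the sign of $\Delta_{l-1}$, so
$P_l=16|\Delta_{l-1}|-4|\Delta_l|$. In all three cases,
$$
P_l=16|\Delta_{l-1}|-4|\Delta_l|+6\cdot\ind{l<j}+8\cdot\ind{l=j}.
$$
Multiply by $4^{h-l}$ and sum over $l$. The first two terms telescope to $-4|\Delta_h|$, which
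cancels the contribution of the coordinate $4\Delta_h$. What remains is
$\sum_{l<j}6\cdot4^{h-l}+8\cdot4^{h-j}=2\cdot4^h$ if $s\ne s'$, and
$\sum_{l\le h}6\cdot4^{h-l}=2\cdot4^h-2$ if $s=s'$.
\end{proof}

\begin{example}
For $h=2$ we obtain the following points. Each voter is at distance $30$ from the candidate
in her row and at distance $32$ from the other three.
$$
\begin{array}{c|c|c}
s&v_s&x_s\\\hline
00&(-12,12,-3,3,0)&(0,0,0,0,0)\\
01&(-12,12,-2,-2,4)&(0,0,-5,1,4)\\
10&(-8,-8,1,7,8)&(-20,4,4,4,8)\\
11&(-8,-8,2,2,12)&(-20,4,-1,5,12)
\end{array}
$$
\end{example}

We complement this construction by showing that city-block ties are nevertheless bounded in
each fixed dimension.

\begin{theorem}\label{thm:city}
For all $\alpha\ge1$ and $d\ge1$,
$$
2^{\lfloor(d-1)/2\rfloor}\le\tau_{1,\alpha}(d)\le2\,(d+1)!\;2^{d(d+1)}.
$$
\end{theorem}

\noindent{\bf Complexity\quad}
Lemma~\ref{lem:gadget} lets every voter single out one candidate of her choice, at the cost of
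$O(\log m)$ coordinates in total. Four copies of it suffice to encode {\sc 3-Coloring}.

\begin{theorem}\label{thm:cityhard}
For city-block elections, each tie problem can be solved in time $m^{2^{O(d^2)}}|I|^{O(1)}$,
and is {\em NP}-complete even if $d=8\lceil\log_2m\rceil+5$. Unless ETH fails, none of them can
be solved in time $|I|^{2^{o(d)}}$.
\end{theorem}

\begin{remark}
If $d=o(\sqrt{\log m})$, the algorithm runs in time $2^{|I|^{o(1)}}$. Thus, under ETH, the
dimension in the NP-hardness result cannot be lowered to $o(\sqrt{\log m})$.
\end{remark}

\section{Comparison}

We can now see which features of the model determine the size of a tie.

\noindent{\bf Norms\ }
A $k$-way tie needs $k-1$ issues in a quadratic election, and at least $k/3-1$ issues if the
loss is the Euclidean distance itself. In a city-block election $2\lceil\log_2k\rceil+1$ issues
are enough: keep any $k$ of the pairs in Lemma~\ref{lem:gadget}. The election given by
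Lemma~\ref{lem:conf} then has $k=m=n/2$. Thus, the bound $\min(n/2,m)$ in the characterization
of~\cite{EMOS} is attained in logarithmic dimension.

\noindent{\bf Attitudes to risk\ }
A larger $\alpha$ makes voters more averse to lotteries. In Euclidean space, the maximum size of
a tie falls abruptly from at least $2d$ to $d+1$ when $\alpha$ reaches $2$. The dichotomy between
linear and exponential growth, however, does not depend on $\alpha$.

\noindent{\bf Voter types and tie-breaking rules\ }
Our bounds are the same for lazy and truth-biased voters, and for $R^C$ and $R^V$.
Randomization does matter: with lazy voters and lexicographic tie-breaking, no PNE has more than
one participating voter~\cite[Theorem 1]{EMOS}.

\section{Extension: General Risk-averse Voters}

The upper bounds on the size of ties do not require the voters to share a loss function. Suppose
that $u_i(c)=\varphi_i(\|x_c-v_i\|_p)$, where each $\varphi_i$ is strictly decreasing and concave.
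If voter $i$ accepts $X$, then, by Jensen's inequality, her average distance to $X$ is at most her
second smallest distance to $X$. So every tie set yields a tie configuration with $\alpha=1$.
In particular, a tie set has at most $3d+3$ members if $p=2$, and $2^{O(d^2)}$ members if $p=1$.

\section{Conclusions and Future Work}

We have identified the real exponents $p\ge1$ for which equilibrium ties have size polynomial in
the number of issues. Table~\ref{tbl} lists our bounds.

Several quantitative questions remain open. We do not know whether $\tau_{1,1}(d)=2^{O(d)}$, or
whether $\tau_{2,1}(d)=2d+O(1)$. For $p>1$ that is not an even integer we have proved no upper
bound on the size of ties and no complexity result. It would also be interesting to analyze
single-winner equilibria of truth-biased voters in spatial elections, since these are not
described by tie sets.

\begin{table}[ht]
\centering\small
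\begin{tabular}{|l|c|c|}
\hline
Loss function&Largest tie&Time exponent for tie problems\\\hline
$\|\cdot\|_2^2$&$d+1$ (Cor.~\ref{cor:euclid})&$\Theta(d)$ (Thm.~\ref{thm:quad})\\\hline
$\|\cdot\|_2$&$2d$ to $3d+3$ (Cor.~\ref{cor:euclid})&\\\hline
$\|\cdot\|_p^\alpha$, $p$ even&$\Theta(d)$ (Thm.~\ref{thm:even})&\\\hline
$\|\cdot\|_p^\alpha$, other $p$&at least $2^{\Omega(d)}$ (Thm.~\ref{thm:main})&\\\hline
$\|\cdot\|_1$&$2^{\Omega(d)}$ to $2^{O(d^2)}$ (Thm.~\ref{thm:city})
&$2^{\Omega(d)}$ to $2^{O(d^2)}$ (Thm.~\ref{thm:cityhard})\\\hline
\end{tabular}
\caption{\label{tbl}Bounds in dimension $d$, for fixed $p$ and $\alpha$. The lower bounds in the
last column assume ETH.}
\end{table}

\begin{thebibliography}{99}\small
\bibitem{ABGS} D.~Aggarwal, H.~Bennett, A.~Golovnev, and N.~Stephens-Davidowitz. Fine-grained
hardness of CVP(P): Everything that we can prove (and nothing else). In {\em SODA}, 2021.
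\bibitem{AP} N.~Alon and P.~Pudl\'ak. Equilateral sets in $l_p^n$. {\em Geometric and Functional
Analysis}, 13, 2003.
\bibitem{BGS} H.~Bennett, A.~Golovnev, and N.~Stephens-Davidowitz. On the quantitative hardness
of CVP. In {\em FOCS}, 2017.
\bibitem{BHKW} K.~Berman, H.~Halpern, V.~Kaftal, and G.~Weiss. Matrix norm inequalities and the
relative Dixmier property. {\em Integral Equations and Operator Theory}, 11, 1988.
\bibitem{BC} T.~Besley and S.~Coate. An economic model of representative democracy.
{\em Quarterly Journal of Economics}, 112, 1997.
\bibitem{DE} Y.~Desmedt and E.~Elkind. Equilibria of plurality voting with abstentions. In
{\em ACM EC}, 2010. arXiv:1001.4939.
\bibitem{EMOS} E.~Elkind, E.~Markakis, S.~Obraztsova, and P.~Skowron. Equilibria of Plurality
voting: Lazy and truth-biased voters. arXiv:1409.4132, 2014.
\bibitem{Fed} T.~Feddersen. A voting model implying Duverger's law and positive turnout.
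{\em American Journal of Political Science}, 36, 1992.
\bibitem{FSW} T.~Feddersen, I.~Sened, and S.~Wright. Rational voting and candidate entry under
plurality rule. {\em American Journal of Political Science}, 34, 1990.
\bibitem{IPZ} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential
complexity? {\em Journal of Computer and System Sciences}, 63, 2001.
\bibitem{Lov} L.~Lov\'asz. On decomposition of graphs. {\em Studia Scientiarum Mathematicarum
Hungarica}, 1, 1966.
\bibitem{PW} M.~P\u{a}tra\c{s}cu and R.~Williams. On the possibility of faster SAT algorithms.
In {\em SODA}, 2010.
\bibitem{Rud} W.~Rudin. $L^p$-isometries and equimeasurability. {\em Indiana University
Mathematics Journal}, 25, 1976.
\bibitem{Swa} K.~Swanepoel. A problem of Kusner on equilateral sets. {\em Archiv der
Mathematik}, 83, 2004. arXiv:math/0309317.
\bibitem{TG} R.~Taagepera and B.~Grofman. Rethinking Duverger's law. {\em European Journal of
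Political Research}, 13, 1985.
\end{thebibliography}

\appendix

\section{Proofs Omitted from Section~\ref{sec:even}}

\noindent{\bf Theorem \ref{thm:even}.\ }
{\em For even $p$ and $\alpha>0$ we have $d\le\tau_{p,\alpha}(d)\le t((p-1)d+1)$, where
$t=\lceil2^{p/\alpha}\rceil-1$.}

\begin{proof}
The lower bound follows from Lemma~\ref{lem:conf} with $v_i=x_i=e_i$. Since $t=1$ for all
$\alpha\ge p$, the same lemma lets us assume $\alpha\le p$ in the upper bound. Set
$\beta=p/\alpha\ge1$, consider a tie configuration of size $k$, and let
$F_{ij}=f_{ij}^\beta=\|x_j-v_i\|_p^p$. Define a non-negative $k\times k$ matrix $E$ by
$$
E_{ii}=0,\qquad E_{ij}=\frac{F_{ij}-r_i^\beta}{r_i^\beta-F_{ii}}\quad(j\ne i).
$$
Because the distances from $v_i$ are distinct, each row of $E$ has just one zero outside the
diagonal.

We first bound the row sums. By convexity,
$(r_i+z)^\beta-r_i^\beta\le(2^\beta-1)r_i^{\beta-1}z$ for $0\le z\le r_i$. Hence,
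by~\eqref{eq:tie}, the numerators in row $i$ add up to at most $(2^\beta-1)r_i^{\beta-1}g_i$.
The denominator is $r_i^\beta-(r_i-g_i)^\beta\ge r_i^{\beta-1}g_i$. So each row sum is at most
$2^\beta-1\le t$.

Next, we partition the candidates. Increase off-diagonal entries of $E$ to obtain a matrix $E'$
with all row sums equal to $t$, and let $\pi$ be a stationary distribution of the stochastic
matrix $E'/t$. If $\pi_i>0$ and $E'_{ij}>0$ then $\pi_j>0$, so at most one entry of $\pi$ is zero.
Give the pair $\{i,j\}$ the weight $w_{ij}=\pi_iE'_{ij}+\pi_jE'_{ji}$; then
$\sum_jw_{ij}=2t\pi_i$. Split $[k]$ into $t$ possibly empty parts so that the total weight of the
pairs inside the parts is minimal. Moving one index cannot lower this total, so every part $Y$
satisfies
\begin{equation}\label{eq:part}
\sum_{j\in Y}w_{ij}\le2\pi_i\qquad\text{for all }i\in Y.
\end{equation}

It suffices to show that $|Y|\le(p-1)d+1$ for every part $Y$. Suppose otherwise. Then some
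non-zero vector $z\in\R^k$ supported on $Y$ satisfies $\sum_jz_j=0$ and
$\sum_jz_j(x_{j})_l^{\,e}=0$ for all coordinates $l\in[d]$ and all exponents $e\in[p-1]$. Since
$p$ is even, the binomial theorem shows that
$$
\sum_jz_jF_{ij}=\sum_jz_j\|x_j\|_p^p=:\gamma
$$
for every $i$. Replacing $z$ by $-z$ if necessary, assume $\gamma\ge0$. From $\sum_jz_j=0$ we get
$$
(r_i^\beta-F_{ii})\bigl((Ez)_i-z_i\bigr)=\gamma\qquad\text{for all }i.
$$

Let $y_i=\max\{z_i,0\}$; note that $y\ne0$. We claim that $(Ey)_i>y_i$ whenever $y_i>0$. If
$\gamma>0$, this holds because $(Ey)_i\ge(Ez)_i>z_i$. If $\gamma=0$, then $z=Ez$. The vector $z$ has
a negative entry, and, as $E$ has zero diagonal, it has at least two. Row $i$ of $E$ is positive
in one of these two positions, so $(Ey)_i>(Ez)_i=y_i$.

The claim implies that $y$ has at least two positive entries, so $\pi_iy_i>0$ for some $i$.
Using $y_iy_j\le(y_i^2+y_j^2)/2$ and~\eqref{eq:part}, we reach the contradiction
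$$
\sum_{i\in Y}\pi_iy_i^2<\sum_{i,j\in Y}\pi_iE'_{ij}y_iy_j
\le\frac12\sum_{i\in Y}y_i^2\sum_{j\in Y}w_{ij}\le\sum_{i\in Y}\pi_iy_i^2 .
$$
This proves the upper bound.
\end{proof}

Both of our reductions use the next lemma. Its first part exploits the fact, pointed out
in~\cite{DE}, that the size of a tie divides $n$.

\begin{lemma}\label{lem:prime}
Let $n=q^2$ for a prime $q$. Suppose that some two voters have the same utility function, and
that some two voters have different top choices.
\begin{itemize}
\item[(1)] Each tie problem has the answer ``yes'' if and only if there is a tie set of size $q$
(containing the target, in the case of {\sc TieNE}).
\item[(2)] Suppose that a voter's utility is an increasing affine function of $w-\xi$, where
$w:C\to\mathbb Z$ and $\xi:C\to[0,\frac1{4q}]$. For $|X|=q$ let
$D=\sum_{c\in X}w(c)-q\,w^{(2)}$, where $w^{(2)}$ is the second largest value of $w$ on $X$,
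counted with multiplicity. Then the voter accepts $X$ if $D>0$, and does not accept $X$ if $D<0$.
\end{itemize}
\end{lemma}
\begin{proof}
A tie set has size $q$ or $q^2$. The latter is impossible, as two identical voters have the same
favorite in it. Now (1) follows from Proposition~\ref{prop:char}. For (2), observe that $D$ is an
integer, and that replacing $w$ by $w-\xi$ changes it by at most $1/4$.
\end{proof}

\noindent{\bf Theorem \ref{thm:quad}.\ }
{\em For quadratic elections, the tie problems can be solved in time $m^{d+1}|I|^{O(1)}$. Under
ETH, none can be solved in time $f(d)|I|^{o(d)}$, even if $n=d^2$.}

\begin{proof}
The algorithm follows from Proposition~\ref{prop:char} and Corollary~\ref{cor:euclid}. For the
lower bound we pass through the $q$-{\sc Sum} problem (cf.~\cite{PW}).

Fix a prime $q\ge5$, and take a {\sc Subset Sum} instance with $\nu$ items. Split the items into
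$q-1$ blocks of size at most $\lceil\nu/(q-1)\rceil$, and let $S_j$ be the set of subset sums of
block $j$. Subtract the desired total from each element of $S_1$, and set $S_q=\{0\}$. We have to
decide whether $\sum_ja_j=0$ for some choice of $a_j\in S_j$.

The candidates are the pairs $(j,a)$ with $j\in[q]$ and $a\in S_j$; we call $j$ the {\em class} of
$(j,a)$. The target is $(q,0)$. Let $Z\ge1$ be an integer that bounds all values $|a|$, and set
$G=2qZ$ and $H=(q-2)G+1$. Define
$$
w_i(j,a)=2(-1)^ia+
\begin{cases}H&\text{if }j=i,\\0&\text{if }j=q,\\-G&\text{otherwise}\end{cases}
$$
for $i\in\{1,2\}$, and $w_i(j,a)=\ind{j=i}$ for $3\le i\le q$.

Fix a bijection $\iota:C\to[m]$ and let $K=4q(m+1)$. Place candidate $c$ at the point
$x_c=(Kw_i(c)-\iota(c))_{i\in[q]}$. Let $L=1+\max_c\|x_c\|_2^2$, and for each $i\in[q]$ place a
group of $q$ voters at $Le_i$. Then
$$
-\|x_c-Le_i\|_2^2=-L^2+2LK\bigl(w_i(c)-\xi(c)\bigr),\qquad
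\xi(c)=\frac1K\Bigl(\iota(c)+\frac{\|x_c\|_2^2}{2L}\Bigr).
$$
The function $\xi$ is injective, takes values in $[0,\frac1{4q}]$, and does not depend on $i$.
Thus preferences are strict. The top choice of group $i$ is in class $i$, so
Lemma~\ref{lem:prime} applies.

Let $X$ be a tie set of size $q$; the $q$ groups must have distinct favorites in $X$. Hence $X$ is
not contained in one class, as groups $3$ and $4$ would then agree. Suppose that $X$ has two
members of class $i$. If $i\ge3$, group $i$ has $D\le(q-1)-q<0$. If $i\le2$, it has
$$
D\le(q-1)H+2qZ-q(H-2Z)=4qZ-H<0.
$$
Therefore $X=\{(j,a_j)\mid j\in[q]\}$ for some $a_j\in S_j$.

For any set of this form, the favorite of group $i$ is $(i,a_i)$, and $w_i^{(2)}=0$. Thus $D=1$
for $i\ge3$, and $D=1+2(-1)^i\sum_ja_j$ for $i\le2$. It follows that such a set is a tie set if
and only if $\sum_ja_j=0$. It always contains the target.

The election has $d=q$ and $n=d^2$. For fixed $q$, it can be written down in time
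$2^{\nu/(q-1)}\nu^{O(1)}$. Given an algorithm with running time $f(d)|I|^{o(d)}$ and any
$\delta>0$, a sufficiently large constant $q$ would let us solve {\sc Subset Sum} in time
$O(2^{\delta\nu})$, contradicting ETH.
\end{proof}

\section{Proofs Omitted from Section~\ref{sec:odd}}

\noindent{\bf Theorem \ref{thm:main}.\ }
{\em If $p\ge1$ is not an even integer and $\alpha>0$, then
$\tau_{p,\alpha}(d)\ge2^{\lfloor d/(3\lfloor p\rfloor+12)\rfloor}$.}

\begin{proof}
Let $P=\lfloor p\rfloor$. All measures in this proof are finitely supported measures on $\R$, and
$\delta_z$ is the unit mass at $z$. We write $\mu^{[y]}$ for the measure obtained by translating
$\mu$ by $y$. Call a signed measure {\em null} if every polynomial of degree at most $P$ has
integral zero with respect to it. Translates and linear combinations of null measures are null.

A {\em system} over a finite set $S$ is a finite list of {\em coordinates}. Coordinate $l$ has a
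weight $w_l\ge0$ and a {\em difference} $z_l(s,s')=a_l(s)-b_l(s')$, where $a_l,b_l:S\to\R$. Set
$$
\mu_{s,s'}=\sum_lw_l\,\delta_{z_l(s,s')},\qquad F(s,s')=\int|z|^p\,d\mu_{s,s'}(z).
$$
The points $v_s=(w_l^{1/p}a_l(s))_l$ and $x_s=(w_l^{1/p}b_l(s))_l$ satisfy
$\|v_s-x_{s'}\|_p^p=F(s,s')$. We say that the system is {\em flat} if the difference of any two of
the measures $\mu_{s,s'}$ is null. It has {\em error at most $\eta$} if there is a number $Q$ such
that
$$
\bigl|F(s,s')-Q+\ind{s=s'}\bigr|\le\eta\qquad\text{for all }s,s'\in S.
$$
We show by induction on $h\ge1$ that for every $\eta>0$ there is a flat system over $\{0,1\}^h$
with error at most $\eta$ and fewer than $3(P+4)h$ coordinates.

\smallskip
\noindent{\bf Base case.}
Let $\psi(z)=|z+1|^p+|z-1|^p-2|z|^p$. As $p$ is not an even integer, $\psi$ is not infinitely
differentiable at $0$, and so it is not a polynomial. Interpolate $\psi$ at $P+1$ points by a
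polynomial of degree at most $P$, and pick one more point where the two functions differ. On these
$P+2$ points, $\psi$ is not in the span of $1,z,\dots,z^P$. Hence they carry a null measure
$\lambda$ with $\int\psi\,d\lambda=1$. Write $\lambda=\lambda_+-\lambda_-$, where $\lambda_+$ and
$\lambda_-$ are non-negative and have disjoint supports.

For each atom $z$ of $\lambda_+$, create two coordinates with differences $z\pm(s-s')$. For each
atom $z$ of $\lambda_-$, create two coordinates with differences $z\pm(s+s'-1)$. The weight of a
coordinate is the mass of its atom. This gives at most $2(P+2)$ coordinates, and
$$
\mu_{s,s'}=
\begin{cases}
2\lambda_++\lambda_-^{[1]}+\lambda_-^{[-1]}&\text{if }s=s',\\[2pt]
\lambda_+^{[1]}+\lambda_+^{[-1]}+2\lambda_-&\text{if }s\ne s'.
\end{cases}
$$
The second measure minus the first is $\lambda^{[1]}+\lambda^{[-1]}-2\lambda$. This measure is
null, and the integral of $|z|^p$ with respect to it is $\int\psi\,d\lambda=1$. So the system is
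flat and has error $0$.

\smallskip
\noindent{\bf Inductive step.}
Take a flat system over $S=\{0,1\}^h$ with error at most $\eta/2$. Fix two distinct elements
$s_0,s'_0\in S$, and let $\mu=\mu_{s_0,s'_0}$. By Taylor's theorem, as $\Lambda\to\infty$ each of the
functions $z\mapsto|z\pm\Lambda|^p$ equals a polynomial in $z$ of degree at most $P$ plus
$O(\Lambda^{p-P-1})$, uniformly for bounded $z$. The measures $\mu_{s,s'}-\mu$ are null, and
$p-P-1<0$. Hence we can fix $\Lambda$ so large that
\begin{equation}\label{eq:far}
\Bigl|\int|z\pm\Lambda|^p\,d(\mu_{s,s'}-\mu)\Bigr|\le\eta\qquad\text{for all }s,s'\in S.
\end{equation}
By Carath\'eodory's theorem for cones, there is a non-negative measure $\rho$ with at most $P+4$
atoms that gives the same integral as $\mu$ to each of the $P+4$ functions
\begin{equation}\label{eq:list}
1,\ z,\ \dots,\ z^P,\ |z|^p,\ |z+\Lambda|^p,\ |z-\Lambda|^p .
\end{equation}

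We define a system over $\{0,1\}\times S$ by giving its differences at a pair
$((\sigma,s),(\sigma',s'))$. Each old coordinate $l$ keeps its weight, and its difference becomes
$z_l(s,s')+\Lambda(\sigma-\sigma')$. For each atom $z$ of $\rho$ we add three coordinates, each
weighted by the mass of that atom, with differences
$$
z+\Lambda(\sigma'-\sigma),\qquad z+\Lambda(\sigma+\sigma'-1),\qquad z+\Lambda(1-\sigma-\sigma').
$$
All differences have the required form, and at most $3(P+4)$ coordinates have been added.

For every choice of $\sigma$ and $\sigma'$, the four numbers $\pm(\sigma-\sigma')$ and
$\pm(\sigma+\sigma'-1)$ are $0,0,1,-1$ in some order. Consequently, with
$\rho^*=2\rho+\rho^{[\Lambda]}+\rho^{[-\Lambda]}$, the measures of the new system are
$$
\mu_{(\sigma,s),(\sigma',s')}=\rho^*+(\mu_{s,s'}-\rho)^{[\Lambda(\sigma-\sigma')]}.
$$
The last term is null, so the new system is flat. Let $Q^*=\int|z|^p\,d\rho^*$. Since $\rho$ and
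$\mu$ agree on the functions in~\eqref{eq:list},
$$
F((\sigma,s),(\sigma',s'))-Q^*=\int|z+\Lambda(\sigma-\sigma')|^p\,d(\mu_{s,s'}-\mu).
$$
If $\sigma\ne\sigma'$, the right-hand side is within $\eta$ of $0$ by~\eqref{eq:far}. If
$\sigma=\sigma'$, it equals $F(s,s')-F(s_0,s'_0)$, which is within $\eta$ of $-\ind{s=s'}$. The new
system therefore has error at most $\eta$, and the induction is complete.

\smallskip
\noindent{\bf From systems to ties.}
Let $h=\lfloor d/(3P+12)\rfloor$; we may assume $h\ge1$. Set $k=2^h$ and $\eta=1/(4k)$, and take the
system constructed above. If we substitute $F$ for $f$ in~\eqref{eq:tie}, the left-hand side is at
most $2\eta(k-1)$ and the right-hand side is at least $1-2\eta$, so the inequality is strict.

At least one of the $d$ coordinates is still unused. In it, put all voters at $L^{1/p}$ and all
candidates at $0$, and set any further coordinates to $0$. Then $f=(L+F)^{\alpha/p}$, and
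$$
\frac p\alpha\,L^{1-\alpha/p}\bigl(f-L^{\alpha/p}\bigr)\longrightarrow F
\qquad\text{as }L\to\infty .
$$
Condition~\eqref{eq:tie} is invariant under increasing affine maps, so it holds strictly for $f$
when $L$ is large. Lemma~\ref{lem:conf} now gives $\tau_{p,\alpha}(d)\ge k$.
\end{proof}

\noindent{\bf Theorem \ref{thm:city}.\ }
{\em For $\alpha\ge1$ we have
$2^{\lfloor(d-1)/2\rfloor}\le\tau_{1,\alpha}(d)\le2(d+1)!\,2^{d(d+1)}$.}

\begin{proof}
For the points of Lemma~\ref{lem:gadget}, the left-hand side of~\eqref{eq:tie} is zero and the
right-hand side is positive. The lower bound thus follows from Lemma~\ref{lem:conf}.

For the upper bound we may assume $\alpha=1$. Consider a tie configuration of size $k$, and let
$K=(d+1)!$. Draw an arc from $i$ to $j\ne i$ if $f_{ij}-r_i>g_i/K$. By~\eqref{eq:tie}, all
out-degrees are less than $K$. Every subgraph of the underlying undirected graph therefore has a
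vertex of degree less than $2K$, so the graph is $2K$-colorable. Let $Y_0$ be an independent set
with $|Y_0|\ge k/(2K)$. Then
\begin{equation}\label{eq:thin}
r_i\le f_{ij}\le r_i+g_i/K\qquad\text{for all distinct }i,j\in Y_0 .
\end{equation}

We construct sets $Y_0\supset Y_1\supset\cdots$ as follows. As long as $|Y_{t-1}|\ge2$, let $i_t$
minimize $g_i$ over $i\in Y_{t-1}$. For each $j\in Y_{t-1}\setminus\{i_t\}$, choose a vector
$\sigma\in\{-1,1\}^d$ with $f_{i_tj}=\sigma\cdot(x_j-v_{i_t})$. Let $\sigma_t$ be a vector chosen
most often, and let $Y_t$ be the set of indices for which it was chosen. Then
$$
|Y_t|\ge(|Y_{t-1}|-1)/2^d\ge|Y_{t-1}|/2^{d+1}.
$$

We claim that the vectors $\sigma_1,\sigma_2,\dots$ are linearly independent. Otherwise, let
$\sigma_t$ be the first of them that lies in the span of its predecessors, and write
$\sigma_t=\sum_{a<t}\kappa_a\sigma_a$. We have $t-1\le d$, and Cramer's rule, applied to a
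non-singular square submatrix with entries $\pm1$, gives $|\kappa_a|\le d!$. Take $j\in Y_t$ and let
$y=x_j-x_{i_t}$. As $\sigma_t\cdot(x_{i_t}-v_{i_t})\le f_{i_ti_t}$, we have
$$
\sigma_t\cdot y\ge f_{i_tj}-f_{i_ti_t}\ge g_{i_t}.
$$
On the other hand, for $a<t$ both $j$ and $i_t$ lie in $Y_a$. By~\eqref{eq:thin} and the choice
of $i_a$,
$$
|\sigma_a\cdot y|=|f_{i_aj}-f_{i_ai_t}|\le g_{i_a}/K\le g_{i_t}/K .
$$
Hence $\sigma_t\cdot y\le d\cdot d!\,g_{i_t}/K<g_{i_t}$, a contradiction.

The process therefore reaches a singleton after at most $d$ steps. Thus
$|Y_0|\le2^{d(d+1)}$, and $k\le2K\cdot2^{d(d+1)}$.
\end{proof}

\noindent{\bf Theorem \ref{thm:cityhard}.\ }
{\em For city-block elections, the tie problems can be solved in time $m^{2^{O(d^2)}}|I|^{O(1)}$
and are {\em NP}-complete for $d=8\lceil\log_2m\rceil+5$. Under ETH, none can be solved in time
$|I|^{2^{o(d)}}$.}

\begin{proof}
The algorithm follows from Proposition~\ref{prop:char} and Theorem~\ref{thm:city}. For hardness,
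take an instance of {\sc 3-Coloring} with $\nu$ vertices and a prime $q$ with $3\nu<q\le6\nu$. Add
isolated vertices so that the vertex set is $[q]$.

The candidates are the pairs $(i,t)\in[q]\times[3]$, so $m=3q$. The target is $(1,1)$. For each
vertex $i$ there is a group of $q$ voters. Each voter in this group has a {\em type} $(j,t)$, where
$t\in[3]$ and $j$ is either $i$ or a neighbor of $i$. There are at most $3\nu<q$ types, so we can
use each of them at least once, and some type is then repeated. For a voter of type $(j,t)$ in
group $i$, write $[3]=\{t,t',t''\}$ and set
$$
w(c)=2q\cdot\ind{c=(i,t')}+2q\cdot\ind{c=(i,t'')}+2\cdot\ind{c=(i,t)}+\ind{c=(j,t)} .
$$

To realize these utilities, let $h=\lceil\log_2m\rceil$ and $K=2qm$, and label the candidates by
distinct strings in $\{0,1\}^h$. We use four blocks of $2h+1$ coordinates, one for each term of $w$.
Each block holds a copy of the points of Lemma~\ref{lem:gadget}, scaled by $K$ times the coefficient
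of that term. In this copy, the candidate with label $s$ is placed at $x_s$, and a voter is placed at
$v_s$ if $s$ labels the candidate named in her term. In one last coordinate, all voters are at $0$
and candidate $c$ is at $\iota(c)$, for a bijection $\iota:C\to[m]$. The dimension is $8h+5$. The
distance from a voter to $c$ is a constant minus $2K(w(c)-\xi(c))$, where
$\xi(c)=\iota(c)/(4qm)$. Thus preferences are strict, and Lemma~\ref{lem:prime} applies.

Let $|X|=q$. If $X$ contains two candidates $(i,t')$ and $(i,t'')$, let $t$ be the third color. A
voter of type $(i,t)$ in group $i$ has $D\le4q+3-2q^2<0$, so $X$ is not a tie set.

Otherwise, $X=\{(i,\chi(i))\mid i\in[q]\}$ for some map $\chi:[q]\to[3]$. All voters in group $i$
then have the favorite $(i,\chi(i))$, so $X$ splits the electorate evenly. Consider a voter of type
$(j,t)$ in group $i$.
\begin{itemize}
\item If $j=i$ or $\chi(j)\ne t$, then $w^{(2)}=0$ and $D>0$.
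\item If $j\ne i$ and $\chi(j)=t\ne\chi(i)$, then $w^{(2)}=1$ and $D=q+1>0$.
\item If $j\ne i$ and $\chi(j)=t=\chi(i)$, then $w^{(2)}=1$ and $D=3-q<0$.
\end{itemize}
Hence $X$ is a tie set if and only if $\chi$ is a proper coloring. If a proper coloring exists, we
can permute the colors so that $X$ contains the target.

The reduction takes time $\nu^{O(1)}$, which proves NP-hardness. Moreover, $d=O(\log\nu)$. An
algorithm with running time $|I|^{2^{o(d)}}$ would therefore solve {\sc 3-Coloring} in time
$2^{\nu^{o(1)}}$, contradicting ETH.
\end{proof}

\end{document}
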